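# On Integer Programs with Short Matrix-Cut Proofs and the Limits of Effective Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a class of cutting planes, one would like an algorithm that distinguishes feasible 0-1 integer programs from those with a short proof of infeasibility in that class. For the matrix cuts of Lovász and Schrijver there are two reasons to hope for such an algorithm. The basic operators are computationally tractable, and matrix-cut proofs have effective interpolation, as shown by Pudlák and Dash.

We prove that this decision problem is the same, up to polynomial-time reductions, for lift-and-project cuts, for the commutative, semidefinite and division operators, and for Gomory-Chvátal and split cuts. It remains the same for proofs with polynomial inequalities of any fixed degree that use squares, products, division and rounding. It is also equivalent to the interpolation problem for Lovász-Schrijver proofs of degree three. Approximating the distance to an $n$-dimensional lattice within a factor $7n^{5/2}$ reduces to each of these problems. Unless this lattice problem is solvable in polynomial time, none of the systems is weakly automatable, and effective interpolation fails once quadratic inequalities can be reused. In contrast, we show that interpolation holds when only linear inequalities are reused, for cuts with Positivstellensatz certificates of any fixed degree. Proofs are measured by their size in binary, and the results also hold for systems of clauses.

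## 1 Introduction

A standard way to show that a 0-1 integer program is infeasible, or that a given solution is optimal, is to add cutting planes until linear programming settles the matter. The cuts and their derivations form a cutting-plane proof. A cutting-plane algorithm can be fast only on instances with short proofs. It is natural to ask whether some algorithm is fast on all such instances.

Dash (2001) studied the complexity of methods based on the matrix-cut operators $N_0$, $N$, $N_+$ and the division operators $\hat N$, $\hat N_+$ of Lovász and Schrijver (1991). Extending a result of Pudlák (1999), he showed that proofs with $N_+$-cuts have *effective interpolation*. That is, from a refutation of the union of two systems with disjoint variables, one can identify an infeasible one of the two in polynomial time. He also asked whether matrix cuts and Gomory-Chvátal cuts polynomially simulate each other (Questions 7.12 and 7.14 of his thesis).

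### 1.1 Overview

**Programs with short proofs.** For a proof system $\mathcal S$, let $\mathrm{Dec}(\mathcal S)$ be the problem of distinguishing feasible programs from programs with short $\mathcal S$-refutations. The algorithm need not find a refutation, and it may use any method. This is the canonical pair of Razborov (1994). It is solvable in polynomial time exactly when $\mathcal S$ is *weakly automatable*; see Pudlák (2003).

In the original variables, the systems we consider differ in strength. De Oliveira Oliveira and Pudlák (2017) proved that Gomory-Chvátal cuts do not polynomially simulate $N$-cuts. Sheshadri (2026) proved that $N_+$-cuts and Gomory-Chvátal cuts together can be exponentially weaker than the degree-four proofs of Grigoriev, Hirsch and Pasechnik (2002).

We show that these differences disappear after a reformulation that depends only on the program and a degree bound (Theorem 4.4). In the reformulated program, lift-and-project cuts alone simulate all of these systems, and so do Gomory-Chvátal cuts alone.

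**Interpolation.** We extend the theorems of Pudlák and Dash to cuts with certificates of any fixed degree, including division cuts (Theorem 5.1). In such proofs, only linear inequalities pass from one step to the next.

Our main result, Theorem 5.3, describes what happens when quadratic inequalities may be passed on as well. Even with the weakest rule of inference, the interpolation problem becomes equivalent to $\mathrm{Dec}(\mathcal S)$ for every system $\mathcal S$ above. Thus a single problem governs all these systems. Atserias and Bonet (2004) proved an analogous theorem for resolution and $\mathrm{Res}(k)$, and their use of reflection principles is the model for ours.

**Lattices.** Del Pia (2026) showed that 0-1 programming over polytopes of Chvátal rank one is as hard as standard lattice problems. This gives the hardness of $\mathrm{Dec}$ for Gomory-Chvátal cuts, where a single useful cut can be hard to find. Our equivalence transfers such hardness to lift-and-project cuts, which can be separated by linear programming. It also transfers it to interpolation for Lovász-Schrijver proofs of degree three (Corollary 6.2).

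Cryptographic obstacles to interpolation were known for various Frege systems; see Krajíček and Pudlák (1998), Bonet, Pitassi and Raz (2000), Bonet et al. (2004), and Arteche, Carenini and Gray (2025). As in those papers, our reductions are unconditional, while the impossibility statements rest on a hardness assumption.

### 1.2 Organization

Section 2 contains the definitions. In Section 3 we replace squares, products, division and rounding by branching on variables, at the cost of doubling the degree. In Section 4 we lower the degree by adding variables. Section 5 treats interpolation and proves the main theorem, and Section 6 treats lattices. Section 7 gives two further consequences and some questions.

## 2 Preliminaries

### 2.1 Polynomials and systems

All variables are 0-1 variables. A *polynomial* is multilinear and has rational coefficients. Products are reduced using $x_i^2=x_i$, so two polynomials are equal exactly when they agree at all 0-1 points. A polynomial is *integral* if its coefficients are integers. We write $\|p\|$ for the sum of the absolute values of the coefficients of $p$.

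A *system* is a finite list of integral linear inequalities $\ell\ge0$. It always includes $1\ge0$ and the bounds $0\le x_i\le1$. It is *feasible* if it has a 0-1 solution. A *literal* is $x_i$ or $1-x_i$, and a *clause* states that a sum of literals is at least 1. A *CNF* is a system whose remaining inequalities are all clauses.

An inequality in a proof may be used any number of times. A *refutation* is a proof of $-1\ge0$. The *size* of a proof is the number of bits needed to write its inequalities and their derivations.

We call a proof *short* if it can be constructed in polynomial time from the data in the statement at hand. Degree bounds are always constants. We write $\mathcal S\le\mathcal T$ if every $\mathcal S$-refutation can be converted in polynomial time to a $\mathcal T$-refutation of the same system.

### 2.2 Cutting-plane proofs

Given linear inequalities $\ell_1\ge0,\dots,\ell_m\ge0$, let $\Sigma_d$ consist of the nonnegative rational combinations of the products
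$$f^2\ell_{i_1}\cdots\ell_{i_k},\qquad 2\deg f+k\le d .$$
An integral linear inequality $\ell\ge0$ is a *cut of degree $d$* if
$$(1+g)(\ell+\phi)=\sigma\quad\text{for some } g\in\Sigma_{d-1},\ \sigma\in\Sigma_d,\ 0\le\phi<1. \tag{2.1}$$
At a 0-1 solution, (2.1) gives $\ell>-1$, and hence $\ell\ge0$.

Let $\mathcal C_d$ be the proof system in which every new inequality is a cut of degree $d$ for the earlier ones, with (2.1) written out. The cuts of degree 1 are the Gomory-Chvátal cuts. After scaling, the cuts of degree 2 include those of $N_0,N,N_+,\hat N$ and $\hat N_+$.

### 2.3 Proofs with nonlinear inequalities

A *branching proof of degree $d$*, or $\mathcal B_d$-proof, consists of inequalities $p\ge0$ with $\deg p\le d$. It starts from the given inequalities and the *axioms* $\pi\ge0$, where $\pi$ is a product of at most $d$ literals. It may take nonnegative linear combinations, and it has one further rule.

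* **Branching.** From $p_0\ge0$ and $p_1\ge0$, infer $(1-x_i)p_0+x_ip_1\ge0$, provided this has degree at most $d$.

For $d=1$, this rule yields the lift-and-project cuts of Balas, Ceria and Cornuéjols (1993), which are $N_0$-cuts.

The *full system* $\mathcal F_d$ adds four rules. Every polynomial, premise and conclusion in them must have degree at most $d$.

* **Square.** Infer $p^2\ge0$.
* **Product.** From $p\ge0$ and $q\ge0$, infer $pq\ge0$.
* **Division.** From $pq\ge0$ and $q-1\ge0$, infer $p\ge0$.
* **Split.** Let $a$ be integral and $\lambda,\mu\ge0$. From $p-\lambda a\ge0$ and $p+\mu(a+1)\ge0$, infer $p\ge0$.

Rounding $a+\phi\ge0$ to $a\ge0$ is the split with $p=a$, $\lambda=1$ and $\mu=\phi/(1-\phi)$. By linear programming duality, $\mathcal F_1$ also contains the split cuts of Cook, Kannan and Schrijver (1990).

The system $\mathrm{LS}^d$ of Grigoriev, Hirsch and Pasechnik (2002) works with inequalities of degree at most $d$. It uses sums, multiplication by literals, and the equations $x_i^2=x_i$. The following relations are immediate from the definitions:
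$$\mathcal B_1\le N_0,\,N,\,N_+,\,\hat N,\,\hat N_+\le\mathcal C_2,\qquad \mathcal C_d\le\mathcal F_d,\qquad \mathcal B_{d}\le \mathrm{LS}^{d+1}\le\mathcal F_{d+1}. \tag{2.2}$$
Both $\mathcal B_d$ and $\mathcal F_d$ are closed under substituting 0 or 1 for variables.

### 2.4 Two decision problems

* $\mathrm{Dec}(\mathcal S)$. The input is a system $P$ and an integer $s$ in unary. Answer *yes* if $P$ is feasible, and *no* if $P$ has an $\mathcal S$-refutation of size at most $s$.
* $\mathrm{Int}(\mathcal S)$. The input consists of two systems $A$ and $B$ with disjoint variables, and an $\mathcal S$-refutation of their union. Answer *yes* if $A$ is feasible, and *no* if $B$ is feasible.

On other inputs, either answer is allowed. Thus $\mathcal S$ has effective interpolation exactly when $\mathrm{Int}(\mathcal S)$ is solvable in polynomial time.

A *reduction* is a polynomial-time map that sends yes-instances to yes-instances and no-instances to no-instances. A superscript CNF denotes the restriction of a problem to CNFs.

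## 3 Branching proofs

### 3.1 Introduction

We illustrate the method on an inference that Dash conjectured to be exponentially hard for $N_+$-cuts.

**Example 1.** Let $U_t=x_1+\dots+x_t$, and suppose we are given $U_n\ge k-\frac12$, where $k$ is an integer. We wish to derive $\ell\ge0$, where $\ell=U_n-k$.

Let $c\in\{0,\dots,n\}$. If $c\ge k$, then $\ell-(U_n-c)\ge0$ is trivial. If $c<k$, then $\ell+(U_n-c)\ge0$ follows from the given inequality. Adding one of the inequalities $(U_n-c)^2\pm(U_n-c)\ge0$, which are derived in Lemma 3.2, we obtain the case $t=n$ of
$$\ell+(U_t-c)^2\ge0\qquad(c=0,\dots,t).$$
Branching on $x_t$ combines the inequalities for $(t,c)$ and $(t,c+1)$ into the one for $(t-1,c)$. The inequality for $(0,0)$ is $\ell\ge0$.

Here the square records the value of a partial sum. With large coefficients there are too many values, and we must show that only a few of them matter.

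### 3.2 Basic properties

**Lemma 3.1** *Let $p$ have degree at most $D$.*

*(i) Let $F$ be the face of the cube on which the literals $v_1,\dots,v_k$ vanish. Let $h=v_1+\dots+v_k$, and let $p_F$ be the restriction of $p$ to $F$. Then $p+\|p\|$ and $p-p_F+\|p\|h$ can be written, in polynomial time, as nonnegative combinations of axioms of $\mathcal B_D$.*

*(ii) Let $p=(1-u)p_0+up_1$, where $u$ is a monomial and $u,p_0,p_1$ have degree at most $D$. Then $p\ge0$ has a short $\mathcal B_D$-proof from $p_0\ge0$ and $p_1\ge0$.*

*(iii) Suppose that $p$ and a set of clauses together involve a bounded number of variables. If $p\ge0$ at every solution of the clauses, then $p\ge0$ has a short $\mathcal B_D$-proof from them.*

**Proof:** (i) A nonnegative function of at most $D$ variables is a nonnegative combination of axioms. Write $p=\sum_u c_uu$, and let $h_u$ be the sum of those $v_i$ whose variables occur in the monomial $u$. The functions
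$$|c_u|+c_uu\qquad\text{and}\qquad |c_u|h_u+c_u(u-u_F)$$
are nonnegative and depend only on the variables of $u$. Sum them over $u$. In the second case, also add the terms $|c_u|(h-h_u)$.

(ii) Say $u=x_1\cdots x_k$, and put $h_j=\sum_{i\le j}(1-x_i)$. The polynomial $p-p_0$ vanishes when any of $x_1,\dots,x_k$ is 0, and $p-p_1$ vanishes when $h_k=0$. Let $M=\max\{\|p-p_0\|,\|p-p_1\|\}$. By (i), we obtain $p+Mx_j\ge0$ for all $j\le k$, and $p+Mh_k\ge0$.

Branching on $x_j$ combines $p+Mx_j+Mh_{j-1}\ge0$ and $p+Mh_j\ge0$ into $p+Mh_{j-1}\ge0$. Do this for $j=k,\dots,1$.

(iii) For an assignment $\xi$ to the variables involved, let $h_\xi$ be the sum of the literals that vanish at $\xi$. If $\xi$ satisfies the clauses, then $p(\xi)\ge0$, and (i) gives $p+\|p\|h_\xi\ge0$. Otherwise a violated clause gives $h_\xi\ge1$, and the same inequality follows from $p+\|p\|\ge0$. Now remove the terms of $h_\xi$ by branching on one variable at a time. □

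### 3.3 Squares and signs

Fix $d$. All proofs in this subsection are $\mathcal B_{2d}$-proofs.

An *atom* is $u$ or $1-u$, where $u$ is a monomial of degree at most $d$, possibly 1. A polynomial is *plain* if it is given as a nonnegative combination of atoms. Lemma 3.1(ii) lets us branch on atoms. Hence, if $r$ is plain and $\deg q\le d$, then $rq\ge0$ has a short proof from $q\ge0$. In particular, $r\ge0$ has a short proof.

Let $a$ be integral of degree at most $d$. Write $a=\sum_i a_iv_i-b$, with atoms $v_i$, positive integers $a_i$, and an integer $b$. Reading the binary digits of the $a_i$ from the most significant position gives a sequence of polynomial length
$$0=U_0,\ U_1,\ \dots,\ U_T=a+b. \tag{3.1}$$
Each step either *doubles*, so that $U_t=2U_{t-1}$, or *adds* an atom $v$, so that $U_t=U_{t-1}+v$.

**Lemma 3.2** *Let $a$ and $g$ have degree at most $d$, with $a$ integral, and let $M\ge\|g\|$. Then $a^2\ge0$ and $Ma^2+ag\ge0$ have short proofs.*

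**Proof:** For an integer $c$, let $H_t(c)=(U_t-c)(U_t-c-1)$. Each $H_0(c)$ is a nonnegative constant. If step $t$ adds $v$, then
$$H_t(c)=(1-v)H_{t-1}(c)+vH_{t-1}(c-1).$$
If step $t$ doubles, then
$$H_t(2c)=3H_{t-1}(c)+H_{t-1}(c-1),\qquad H_t(2c+1)=3H_{t-1}(c)+H_{t-1}(c+1).$$
Work backwards from $H_T(b)=a^2-a$. At each step, the length of the interval containing the required values of $c$ grows by at most 2. So $O(T^2)$ of the inequalities $H_t(c)\ge0$ suffice to prove $a^2-a\ge0$.

Applying this to $-a$ gives $a^2+a\ge0$, and adding the two gives $a^2\ge0$. For each monomial $u$ of $g$, branching on $u$ gives
$$a^2\pm au=(1-u)a^2+u(a^2\pm a)\ge0 .$$
A nonnegative combination of these inequalities and $a^2\ge0$ is $Ma^2+ag\ge0$. □

The next lemma allows us to argue as though $a$ were equal to a polynomial whose sign is evident.

**Lemma 3.3** *Let $a$ be integral of degree at most $d$. In polynomial time one can construct a list $\mathcal R$ of polynomials of degree at most $d$ with the following properties.*

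*(i) For each $r\in\mathcal R$, either $r$ or $-1-r$ is plain.*

*(ii) If $\deg p\le2d$ and $\deg g_r\le d$ for all $r\in\mathcal R$, then $p\ge0$ has a short proof from*
$$p+(a-r)g_r\ge0\qquad(r\in\mathcal R). \tag{3.2}$$

**Proof:** In (3.1), let $w_t=2^j$, where $j$ is the number of doubling steps after step $t$. Then $a+b=w_tU_t+R_t$, where $R_t$ is a combination of atoms with positive integer weights. The total weight $\rho_t$ of this combination is at most $Tw_t$.

To each *state* $(t,c)$, with $c$ an integer, associate
$$\Delta_{t,c}=w_t(U_t-c),\qquad r_{t,c}=a-\Delta_{t,c}=w_tc-b+R_t .$$
Call the state *terminal* if $w_tc-b\ge0$ or $w_tc-b+\rho_t\le-1$. In the first case $r_{t,c}$ is plain, and in the second $-1-r_{t,c}$ is plain. Every state with $t=T$ is terminal. A nonterminal state satisfies $b-\rho_t\le w_tc<b$, so there are at most $T$ nonterminal states for each $t$.

We define the successors of a nonterminal state $(t,c)$ as follows.

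* If step $t+1$ doubles, the successor is $(t+1,2c)$. Here $\Delta_{t,c}=\Delta_{t+1,2c}$.
* If step $t+1$ adds $v$, the successors are $(t+1,c)$ and $(t+1,c+1)$. Here $\Delta_{t,c}^2=(1-v)\Delta_{t+1,c}^2+v\Delta_{t+1,c+1}^2$.

At most $2T^2+1$ states are reachable from $(0,0)$. Let $\mathcal R$ consist of the polynomials $r_{t,c}$ of the reachable terminal states. Then (i) holds.

For (ii), let $M=\max_r\|g_r\|$. We derive $p+M\Delta_{t,c}^2\ge0$ for all reachable states, in order of decreasing $t$. At a terminal state with $r=r_{t,c}$, Lemma 3.2 supplies $M\Delta_{t,c}^2-\Delta_{t,c}g_r\ge0$, which we add to (3.2). At a nonterminal state, we repeat the inequality of the successor or branch on $v$. Since $\Delta_{0,0}=0$, the last inequality is $p\ge0$. □

**Theorem 3.4** *For every fixed $d$, $\mathcal F_d\le\mathcal B_{2d}$.*

**Proof:** We replace each use of an additional rule by a short proof with the same premises and conclusion. The replacements are independent, so their sizes add.

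In the square, product and division rules, scale $p$ to an integral polynomial $a$. Lemma 3.2 handles squares. For the other three rules, we apply Lemma 3.3 to $a$ and derive (3.2) for each $r\in\mathcal R$.

*Product.* We have $a\ge0$ and $q\ge0$, and want $aq\ge0$. If $r$ is plain, derive $aq-(a-r)q=rq\ge0$. Otherwise derive $a-r-1=a+(-1-r)\ge0$. Together with $aq+\|aq\|\ge0$, this gives $aq+\|aq\|(a-r)\ge0$.

*Division.* We have $aq\ge0$ and $q-1\ge0$, and want $a\ge0$. If $r$ is plain, derive $a-(a-r)=r\ge0$. Otherwise derive
$$(a-r)q-1=aq+(-1-r)q+(q-1)\ge0 .$$
Together with $a+\|a\|\ge0$, this gives $a+\|a\|(a-r)q\ge0$.

*Split.* If $r$ is plain, add $\lambda r\ge0$ to the first premise to get $p-\lambda(a-r)\ge0$. Otherwise add $\mu(-1-r)\ge0$ to the second premise to get $p+\mu(a-r)\ge0$. □

### 3.4 Related work

For linear $a$, the inequalities $a(a-1)\ge0$ are those of Boros and Hammer (1993). Grigoriev, Hirsch and Pasechnik (2002) derived them in $\mathrm{LS}^3$ for coefficients of polynomial magnitude, by the recurrence we use for adding steps. They then simulated Gomory-Chvátal cuts with such coefficients in extensions of $\mathrm{LS}^3$.

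Lemma 3.3 uses the fact that few partial sums remain undecided when binary digits are read from the top. This fact appears in work on decision diagrams (Abío et al. 2012). Hirsch and Sluch (2026) use it to eliminate rounding from proofs whose lines are disjunctions of linear inequalities. In our setting there are no disjunctions, and the terms $M\Delta^2$ take their place.

## 4 Linearization

### 4.1 Product variables and clauses

For a set $S$ of at least two indices, the *product variable* $X_S$ is defined by the clauses
$$X_S\le x_i\quad(i\in S),\qquad X_S\ge\sum_{i\in S}x_i-|S|+1. \tag{4.1}$$
We put $X_{\{i\}}=x_i$ and $X_\emptyset=1$.

**Lemma 4.1** *Given polynomial inequalities of degree at most $d$, one can construct in polynomial time a CNF whose solutions project onto exactly their solutions. Each given inequality has a short $\mathcal B_d$-proof from this CNF.*

**Proof:** Replace monomials by product variables. By Lemma 3.1(iii), the equations $X_S=\prod_{i\in S}x_i$ have short proofs from (4.1). It therefore suffices to encode an inequality $\sum a_iv_i\ge b$ with literals $v_i$, nonnegative integers $a_i$, and an integer $b$.

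Choose the least $K$ with $2^K>\sum a_i+|b|$. Compute the binary digits $o_j$ of $\sum a_iv_i+2^K-b$ by a network of full adders, discarding no carries. The inequality holds exactly when $o_K=1$. Take the clauses describing each adder, together with $o_K\ge1$.

For each adder, the sum of its inputs equals its sum bit plus twice its carry bit. This equation has a short proof by Lemma 3.1(iii). A weighted sum of these equations is
$$\sum_i a_iv_i+2^K-b=\sum_j2^jo_j .$$
The inequality now follows from $o_K\ge1$ and the bounds. □

**Lemma 4.2** *Partition the variables of a system $P$ into $k$ blocks, where $k=1$ or $2$. Form $P'$ by adding (4.1) for all sets of at most $D$ variables that lie within one block. Then every $\mathcal B_D$-refutation of $P$ can be converted in polynomial time to a $\mathcal B_k$-refutation of $P'$.*

**Proof:** Let $\Lambda$ be the linear map that replaces the part of a monomial in each block by its product variable. Then $\deg\Lambda p\le k$, and $\Lambda$ fixes linear polynomials. We derive $\Lambda p\ge0$ for each inequality $p\ge0$ of the refutation.

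The inequalities of $P$ and nonnegative combinations need no work. For an axiom $\pi$, the polynomial $\Lambda\pi$ involves a bounded number of variables. It equals $\pi$ at every solution of their defining clauses, so Lemma 3.1(iii) applies.

Suppose $p$ is obtained from $p_0$ and $p_1$ by branching on $x_i$. By Lemma 3.1(i), for a suitable $M$, both $p-p_0+Mx_i$ and $p-p_1+M(1-x_i)$ are nonnegative combinations of axioms. We therefore obtain
$$\Lambda p+Mx_i\ge0,\qquad \Lambda p+M(1-x_i)\ge0 .$$
Branching on $x_i$ gives $\Lambda p\ge0$. □

### 4.2 Gomory-Chvátal cuts

Hirsch and Kojevnikov (2006) simulated lift-and-project cuts with small coefficients by Gomory-Chvátal cuts. To handle arbitrary coefficients, we combine unit improvements of the right-hand side with the scaling technique of Eisenbrand and Schulz (2003).

**Lemma 4.3** $\mathcal B_1\le\mathcal C_1$.

**Proof:** By Lemma 3.1(i) and scaling, it suffices to derive an integral inequality $\ell\ge0$ from
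$$\ell+Mx\ge0,\qquad \ell+M(1-x)\ge0, \tag{4.2}$$
where $x$ is a variable and $M$ is a positive integer. Write $\ell=\sum_{i=1}^na_iv_i-b$ with literals $v_i$ and $a_i\ge0$. We may assume $b\ge1$. Put
$$V_j=\sum_i\lceil a_i/2^j\rceil v_i,\qquad b_j=\lceil b/2^j\rceil .$$
We derive $V_j\ge b_j$ for $j=\lceil\log_2b\rceil,\dots,0$. The case $j=0$ is $\ell\ge0$.

Each stage starts from $V_j\ge b_j-n$. At the first stage this is trivial, since $b_j=1$. At later stages it follows from $V_j\ge2V_{j+1}-n$ and $2b_{j+1}\ge b_j$.

It remains to improve $e=V_j-c\ge0$ to $e\ge1$, where $c<b_j$ is an integer. Since $2^jc\le b-1$, the bounds give $\ell\le2^je-1$. Thus (4.2) gives $2^je+Mx\ge1$, and hence $e+x\ge1/\max\{2^j,M\}$. Rounding yields $e+x\ge1$. In the same way we get $e+(1-x)\ge1$. Adding these two inequalities and rounding yields $e\ge1$. □

**Theorem 4.4** *For every fixed $d$, there is a polynomial-time map from systems $P$ to CNFs $P^*$ such that $P^*$ is feasible exactly when $P$ is. Every $\mathcal F_d$-refutation of $P$ can be converted in polynomial time to a refutation of $P^*$ by lift-and-project cuts alone, and also to one by Gomory-Chvátal cuts alone.*

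**Proof:** Encode $P$ as a CNF by Lemma 4.1, and add product variables for all sets of at most $2d$ variables of this CNF. Given a refutation of $P$, precede it by the proofs supplied by Lemma 4.1, and apply Theorem 3.4. Lemma 4.2, with one block, then gives a $\mathcal B_1$-refutation of $P^*$. Lemma 4.3 converts this to a $\mathcal C_1$-refutation. □

## 5 Interpolation and cutting-plane proofs

### 5.1 Reusing linear inequalities

We follow Pudlák and Dash in splitting each inequality into two parts, one for each system. The use of a semidefinite feasibility test on one side is close to Hakoniemi's (2020) interpolation theorem for static sum-of-squares proofs.

**Theorem 5.1** *For every fixed $d$, $\mathrm{Int}(\mathcal C_d)$ is solvable in polynomial time. In particular, proofs with $\hat N_+$-cuts and Gomory-Chvátal cuts have effective interpolation.*

**Proof:** Let $A$ have variables $x$, and let $B$ have variables $y$. Write the $t$th inequality of the refutation as $\ell_t=a_t(x)+b_t(y)\ge0$, with the constant term placed in $b_t$. We compute integers $\theta_t$, with $|\theta_t|\le\|\ell_t\|+1$, such that
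$$a_t\ge\theta_t\ \text{ on all solutions of }A,\qquad b_t\ge-\theta_t\ \text{ on all solutions of }B. \tag{5.1}$$
The last inequality has $a_t=0$ and $b_t=-1$. So $A$ is infeasible if the last $\theta_t$ is positive, and $B$ is infeasible otherwise.

For an inequality of $A$, take $\theta_t=-b_t$. For an inequality of $B$, take $\theta_t=0$. Now suppose $\ell_t$ is derived by (2.1), and (5.1) holds for all earlier indices.

We first describe a test for an integer $\tau$, using a number $\varepsilon>0$ fixed below. Consider linear functionals $E$ on the polynomials in $x$ of degree at most $d$. We require $E(1)=1$, $|E(u)|\le2$ for all monomials $u$, and
$$E(f^2\pi)\ge-\varepsilon|f|^2 . \tag{5.2}$$
Here $\pi$ ranges over the products of $k\le d$ factors chosen from $a_i-\theta_i$ $(i<t)$ and $\tau-a_t$. The polynomial $f$ satisfies $2\deg f+k\le d$, and $|f|$ is the Euclidean norm of its coefficient vector.

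These are polynomially many semidefiniteness conditions, and they have a polynomial-time separation routine. If a solution of $A$ satisfies $a_t\le\tau$, then evaluation at that solution satisfies (5.2) with $\varepsilon=0$. In that case the feasible region contains a ball of radius $\varepsilon2^{-L}$, where $L$ is polynomial in the size of the refutation.

The ellipsoid method (Grötschel, Lovász and Schrijver 1988) therefore does one of two things. Either it finds a feasible $E$, and we *accept* $\tau$, or it establishes that no solution of $A$ has $a_t\le\tau$, and we *reject* $\tau$.

Let $R=\|\ell_t\|$. The value $-R-1$ can be rejected without a test. If $R$ is rejected, then $\theta_t=R+1$ satisfies (5.1). Otherwise, bisection finds $\theta_t$ such that $\theta_t-1$ is rejected and $\theta_t$ is accepted, say with the functional $E$. The first half of (5.1) then holds.

Suppose that a solution $y$ of $B$ has $b_t(y)\le-\theta_t-1$. After substituting $y$, each earlier $\ell_i$ equals $a_i-\theta_i$ plus a nonnegative constant. Likewise, $-1-\ell_t$ equals $\theta_t-a_t$ plus a nonnegative constant. By (2.1),
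$$\sigma+(1+g)(-1-\ell_t)+(1-\phi)g=-(1-\phi).$$
The left side expands as $\sum_j\lambda_jf_j^2\pi_j$, with $\lambda_j\ge0$ and with $f_j,\pi_j$ as in (5.2).

The sum $\sum_j\lambda_j|f_j|^2$ has an upper bound $W\ge1$ of polynomial bit length, which can be computed from the refutation alone. Take $\varepsilon=(1-\phi)/(2W)$. Applying $E$ to the identity gives $-(1-\phi)\ge-(1-\phi)/2$, a contradiction. This proves the second half of (5.1). □

### 5.2 Reusing quadratic inequalities

We now show that quadratic branching proofs can establish the soundness of Gomory-Chvátal proofs. It is essential that no auxiliary variable mixes the solution with the refutation.

**Proposition 5.2** *In time polynomial in $s$, one can construct CNFs $A_s(x,z)$ and $B_s(y,z)$, sharing only the variables $z$, together with a $\mathcal B_2$-refutation of their union. Every system $P$ of size at most $s$ has a polynomial-time computable code $z_P$ such that:*

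*(i) if $P$ is feasible, then $A_s(x,z_P)$ is feasible;*

*(ii) if $P$ has a $\mathcal C_1$-refutation of size at most $s$, then $B_s(y,z_P)$ is feasible.*

**Proof:** By repeating inequalities, write $P$ as $\ell_1\ge0,\dots,\ell_s\ge0$ in the variables $x_1,\dots,x_s$. Similarly, write a refutation as $\ell_{s+1},\dots,\ell_{2s}$, with $\ell_{2s}=-1$. After clearing denominators and adding a multiple of $1\ge0$, each cut satisfies
$$q_t(\ell_t+1)-1=\sum_{i<t}\lambda_{ti}\ell_i\qquad(s<t\le2s), \tag{5.3}$$
with integers $q_t\ge1$ and $\lambda_{ti}\ge0$. All these numbers, and all coefficients, are less than $R$ in absolute value, where $R$ is a power of two and $\log R$ is polynomial in $s$.

Represent each number by an integral linear function of 0-1 variables, using binary notation. Use the ranges $[-R,R)$ for coefficients, $[0,R)$ for $\lambda_{ti}$, and $[1,R]$ for $q_t$. The range inequalities then follow from the bounds.

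Let $z$ represent the coefficients of $\ell_1,\dots,\ell_s$. Let $y$ consist of a copy $z'$ of $z$ and the variables representing the other numbers; $\ell_{2s}$ remains the constant $-1$. Define two sets of constraints, both of degree at most two:

* $A^0(x,z)$ states that $\ell_t(x)\ge0$ for $t\le s$;
* $B^0(y)$ consists of the equations obtained by comparing coefficients in (5.3).

We refute $A^0$, $B^0$ and $z=z'$ in $\mathcal F_3$. Let $L_t(x,y)$ be the value of $\ell_t$ at $x$, with the coefficients read from $y$. This is an integral polynomial of degree at most two. We derive $L_t\ge0$ by induction on $t$.

For $t\le s$, it follows from $A^0$ and the equations $z=z'$, multiplied by the variables $x_j$. For $t>s$, multiply the equations of $B^0$ by the corresponding variables $x_j$, or by 1, and add. This gives
$$q_t(L_t+1)-1-\sum_{i<t}\lambda_{ti}L_i\ge0 .$$
Add the products $\lambda_{ti}L_i\ge0$ and the inequality $1-q_t/R\ge0$. The result is
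$$q_t\,(L_t+1-1/R)\ge0 .$$
Division by $q_t$, followed by rounding, yields $L_t\ge0$. For $t=2s$, this is $-1\ge0$.

Now encode $A^0$ and $B^0$ separately by Lemma 4.1, and express $z=z'$ by clauses. Theorem 3.4 gives a $\mathcal B_6$-refutation of the resulting CNF. Apply Lemma 4.2 with two blocks. The first block contains $x$, $z$ and the auxiliary variables of $A^0$. The second contains $y$ and the auxiliary variables of $B^0$. We obtain a $\mathcal B_2$-refutation.

Let $A_s$ consist of the clauses lying in the first block. Let $B_s$ consist of those lying in the second block, together with $z=z'$. Include the added variables in $x$ and $y$ respectively. Solutions of $A^0$ and $B^0$ extend to the added variables, so (i) and (ii) hold. □

### 5.3 The equivalence

**Theorem 5.3** *Let $\mathcal S$ and $\mathcal T$ be proof systems such that, for some fixed $d$,*
$$\mathcal B_1\le\mathcal S\le\mathcal F_d\qquad\text{and}\qquad\mathcal B_2\le\mathcal T\le\mathcal F_d .$$
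*Then $\mathrm{Dec}(\mathcal S)$, $\mathrm{Int}(\mathcal T)$ and their restrictions to CNFs are all equivalent to $\mathrm{Dec}(\mathcal B_1)$ under polynomial-time reductions.*

By (2.2) and Lemma 4.3, $\mathcal S$ may be the system of $N_0$-, $N$-, $N_+$-, $\hat N$- or $\hat N_+$-cuts, Gomory-Chvátal cuts or split cuts, or any combination of these. It may also be $\mathcal C_d$, $\mathcal F_d$, or $\mathrm{LS}^d$ with $d\ge2$. The system $\mathcal T$ may be $\mathrm{LS}^d$ for any fixed $d\ge3$.

**Proof:** Write $\to$ for reducibility. The assumed simulations and Theorem 4.4 give
$$\mathrm{Dec}(\mathcal S)\to\mathrm{Dec}(\mathcal F_d)\to\mathrm{Dec}^{\rm CNF}(\mathcal B_1)\to\mathrm{Dec}^{\rm CNF}(\mathcal S)\to\mathrm{Dec}(\mathcal S),$$
with a polynomial increase in the size bound at each step. This proves the assertion for $\mathrm{Dec}$, including the cases $\mathcal S=\mathcal B_1,\mathcal C_1,\mathcal F_d$.

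Let $(P,s)$ be an instance of $\mathrm{Dec}(\mathcal C_1)$. Increase $s$, if necessary, to the size of $P$. Substitute $z_P$ in the CNFs and the refutation of Proposition 5.2. This gives the first reduction in
$$\mathrm{Dec}(\mathcal C_1)\to\mathrm{Int}^{\rm CNF}(\mathcal B_2)\to\mathrm{Int}^{\rm CNF}(\mathcal T)\to\mathrm{Int}(\mathcal T)\to\mathrm{Int}(\mathcal F_d).$$
The others follow from the assumed simulations.

Finally, consider an instance of $\mathrm{Int}(\mathcal F_d)$. If $B$ has a solution, substituting it in the given refutation yields an $\mathcal F_d$-refutation of $A$. The size of this refutation is at most a number $s$ that is polynomial in the input size and independent of the solution. Mapping the instance to $(A,s)$ is therefore a reduction to $\mathrm{Dec}(\mathcal F_d)$. □

## 6 The closest vector problem

An instance of $\mathrm{GapCVP}_\gamma$ consists of a nonsingular rational $n\times n$ matrix $G$ and a rational vector $t$. Let $\rho$ be the Euclidean distance from $t$ to the lattice $G\mathbb Z^n$. The answer is *yes* if $\rho\le1$, and *no* if $\rho>\gamma$.

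No polynomial-time algorithm is known when $\gamma$ is any fixed polynomial in $n$. The gap version of the shortest vector problem, on which much of lattice cryptography rests, reduces to this problem with the same factor (Goldreich et al. 1999).

We use the following theorem of Håstad (1988). If $\rho>0$, there is a nonzero vector $w$ such that $G^Tw$ is integral and
$$\delta\ \ge\ \frac{\rho\,\|w\|_2}{6n^2+1}, \tag{6.1}$$
where $\delta$ is the distance from $w^Tt$ to the nearest integer. The next proposition is a variant of Del Pia's (2026) result, included for completeness.

**Proposition 6.1** *For $\gamma=7n^{5/2}$, $\mathrm{GapCVP}_\gamma$ reduces to $\mathrm{Dec}(\mathcal C_1)$.*

**Proof:** Consider the inequalities
$$-1\le(t-G\nu)_i\le1\qquad(i=1,\dots,n). \tag{6.2}$$
From $G^{-1}$ we compute a bound, of polynomial bit length, on the entries of every solution $\nu$. Write the integer vector $\nu$ in binary and clear denominators to obtain a system $P$. If $\rho\le1$, then $P$ is feasible.

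Suppose $\rho>\gamma$. By (6.1), $\|w\|_1\le\sqrt n\,\|w\|_2<\delta\le\frac12$. Hence the integral vector $c=G^Tw$ has polynomial size, and so does $w$. Combining the inequalities (6.2) with multipliers $|w_i|$ gives
$$w^Tt-\|w\|_1\ \le\ c^T\nu\ \le\ w^Tt+\|w\|_1 .$$
Both bounds lie strictly between the same two consecutive integers. Rounding up the lower bound therefore contradicts the upper bound. So $P$ has a $\mathcal C_1$-refutation whose size is bounded by a fixed polynomial in the input size. □

An *interpolating circuit* for $A_s$ and $B_s$ is a Boolean circuit with input $z$. It outputs 1 when $A_s(x,z)$ is feasible, and 0 when $B_s(y,z)$ is feasible.

**Corollary 6.2** *Let $\gamma=7n^{5/2}$.*

*(i) Suppose $\mathrm{GapCVP}_\gamma$ is not solvable in polynomial time. Then no system $\mathcal S$ in Theorem 5.3 is weakly automatable, and no system $\mathcal T$ in that theorem has effective interpolation, even on CNFs. In particular, the first statement applies to $N_0$-, $N$- and $N_+$-cuts, and the second to $\mathrm{LS}^3$.*

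*(ii) Suppose $\mathrm{GapCVP}_\gamma$ has no circuits of polynomial size. Then $A_s$ and $B_s$ have no interpolating circuits of polynomial size, although their union has an $\mathrm{LS}^3$-refutation of polynomial size.*

**Proof:** Part (i) follows from Theorem 5.3 and Proposition 6.1. For (ii), Proposition 5.2 shows that an interpolating circuit, evaluated at $z_P$, solves $\mathrm{Dec}(\mathcal C_1)$. Now apply Proposition 6.1. □

Some hardness assumption is necessary here, since both the yes-instances and the no-instances of $\mathrm{Dec}(\mathcal B_1)$ form sets in NP. For the same reason, this problem is not NP-hard unless NP = co-NP.

## 7 Relationships with other systems

Solutions and refutations play different roles in the definition of $\mathrm{Dec}$. Theorem 5.3 shows that they can be exchanged.

**Corollary 7.1** *Let $\mathcal S$ be as in Theorem 5.3. There is a polynomial-time map that sends yes-instances of $\mathrm{Dec}(\mathcal S)$ to no-instances, and no-instances to yes-instances.*

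**Proof:** Reduce to $\mathrm{Int}(\mathcal B_2)$, exchange $A$ and $B$, and reduce back. □

The step from linear to quadratic inequalities also gives an unconditional separation. Consider the clique-coloring formula on $m$ vertices, with clique size $k=\lfloor m/2\rfloor$ and $k-1$ colors. Put the clique variables in one block, and the edge and color variables in another.

Sheshadri (2026, Theorem 1.2 and Corollary 1.3(a)) proved that refutations of this formula by $N_+$-cuts and Gomory-Chvátal cuts need $2^{\Omega(m^{1/18})}$ inequalities. His bound allows extension variables defined within one block, with their defining clauses counted. On the other hand, the formula has $\mathrm{LS}^4$-refutations of polynomial size (Grigoriev, Hirsch and Pasechnik 2002, Section 4). The gap already occurs at degree three.

**Corollary 7.2** *There are CNFs of size polynomial in $m$ that have $\mathrm{LS}^3$-refutations of polynomial size, but need $2^{\Omega(m^{1/18})}$ inequalities in every refutation by $N_+$-cuts and Gomory-Chvátal cuts.*

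**Proof:** Add to the clique-coloring formula the product variables for all sets of at most eight variables within one block. Sheshadri's lower bound still applies. By Theorem 3.4, the $\mathrm{LS}^4$-refutation becomes a $\mathcal B_8$-refutation. By Lemma 4.2, it becomes a $\mathcal B_2$-refutation of the extended formula, and hence an $\mathrm{LS}^3$-refutation. □

We have not proved any lower bound on the size of $\mathcal B_2$-proofs. Under the assumptions of Corollary 6.2, a general interpolation theorem is not available for this purpose.

**Question 7.3** Is there a family of infeasible systems that requires $\mathcal B_2$-refutations of superpolynomial size?

**Question 7.4** Does $\mathrm{Dec}(\mathcal B_1)$ reduce to $\mathrm{GapCVP}_\gamma$ for some polynomial $\gamma\ge\sqrt n$? That is, are long sequences of cuts any harder to exploit than the single cut of Proposition 6.1?
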